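# Can Hybrid Ancestry Be Detected Under the Network Multispecies Coalescent Without Reconstructing the Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

A main reason to build a phylogenetic network is to learn which species descend from a hybrid. Dai and Molloy recently found that current pipelines answer this question poorly unless they are given the true tree of blobs. We ask whether it can be answered directly. Our setting is the network multispecies coalescent on binary networks of any level, with independent inheritance and error-free unrooted gene trees. We prove that if neither a species $x$ nor a reference species has hybrid ancestry, then an alternating sum of three covariances between ABBA–BABA signs is exactly zero, whatever the rest of the network. This is the first in a family of Pfaffian identities. When the reference is an outgroup, these identities imply every polynomial identity that follows from the absence of hybrid ancestry in $x$, and they fail for generic parameters exactly when the network contains a certain system of four disjoint paths.

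The resulting test controls false positives on all networks in which the reference has no hybrid ancestry. Its fast mode screens $n$ species from $k$ genes in $O(nk)$ arithmetic operations. On level-1 networks with an outgroup and non-trivial blobs of degree at least six, its polynomial-time default mode finds all species of hybrid ancestry from $O(\log n)$ genes, for fixed bounds on branch lengths and inheritance proportions. In contrast, the expected quartet concordance factors of any network with sufficiently short branches are reproduced exactly by a network in which $x$ has no hybrid ancestry.

**Keywords and phrases** Phylogenetic Networks, Hybrid Ancestry, Phylogenetic Invariants, Pfaffians, Network Multispecies Coalescent

## 1 Introduction

A species has *hybrid ancestry* if it descends from a hybrid vertex of its phylogenetic network. Under the Network Multispecies Coalescent (NMSC), this is usually decided by estimating the network from gene trees and inspecting the result. SNaQ [17], NANUQ+ [3], and CAMUS [20] do so from quartet concordance factors (qCFs), assuming that the network is level-1. Within that class, the hybrid of every cycle with at least five vertices is generically identifiable [4]. Identifiability has since been extended to certain galled tree-child networks [1] and, through five-taxon gene trees, to further features of level-1 networks [6]. All these results restrict the competing networks, so a conclusion about one species rests on assumptions about the others.

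Dai and Molloy [8] showed how fragile such conclusions are. Their method NetCS predicts hybrid ancestry almost perfectly from the true tree of blobs. When that tree was estimated, with only 6–8% error, the predictions became poor, and CAMUS also performed poorly. They identified tree of blobs reconstruction as a major obstacle. Their experiment raises a different question as well: does the hybrid ancestry of one species leave a signature that can be read without knowing the rest of the network?

Existing direct tests give partial answers. The ABBA–BABA statistic [10] detects gene flow without identifying the recipient. Five-taxon extensions [15, 12] infer a direction, given a species tree and a restricted list of scenarios. The closest precedent is the $f_3$ test [14], in which a negative value demonstrates admixture without a model of the other populations. That test requires information on variation within the focal population, and drift after the admixture event can erase its signal.

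We find such a signature in gene tree topologies with one gene per species. Fix a focal species $x$ and a reference species $o$. For two other species, let $s(a,b)$ be $1$, $-1$, or $0$ according to whether the gene tree displays $xa|bo$, $xb|ao$, or $ab|xo$. We prove that, if neither $x$ nor $o$ has hybrid ancestry, then across genes

$$\operatorname{Cov}\big(s(a,b),s(c,d)\big)-\operatorname{Cov}\big(s(a,c),s(b,d)\big)+\operatorname{Cov}\big(s(a,d),s(b,c)\big)=0. \tag{1}$$

This holds for every binary network and all parameter values, under independent inheritance. The species $a,b,c,d$ may have arbitrarily reticulate histories. Taking $o$ to be an outgroup, we then determine exactly which networks generically violate (1), and we prove that no other polynomial identity detects hybrid ancestry in any further network. We also show that expected qCFs do not determine hybrid ancestry once networks of arbitrary level are allowed.

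The proof of (1) uses the cancellation argument of Karlin and McGregor [11], Lindström [13], and Gessel and Viennot [9], along with the Pfaffian averaging of de Bruijn [5] and Stembridge [18]. Determinant and Pfaffian formulas are known for coalescing particles on a line or a planar graph [19, 16]. Here planarity is unnecessary, because the gene tree itself records an order. Pfaffians also arise, through a different mechanism, in a two-state substitution model on single-cycle networks [7]. To our knowledge, (1) is the first identity among gene tree probabilities that tests the ancestry of a given species against networks of unrestricted structure.

Section 2 sets out terminology. Section 3 presents the identity, the test, and the results on their limits, with three proofs deferred to Appendix A. Section 4 concludes with open questions.

## 2 Background

**Phylogenetic Networks.** A *network* is a finite directed acyclic graph with a root $r$ of out-degree 2 and leaves labeled bijectively by a set $S$ of $n\geq4$ species. Every other vertex has either one parent edge and two child edges, or two parent edges and one child edge. Vertices of the second kind are *hybrids*, and their parent edges are *reticulation edges*. Parallel edges are allowed. An *upward path* goes from children to parents. An *outgroup* is a leaf whose parent is $r$.

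A *blob* is a maximal connected bridgeless subgraph, ignoring directions, and its *degree* is the number of adjacent cut edges. Deleting a blob partitions $S$ into *blocks*. A network is *level-1* if each non-trivial blob is a cycle.

**Routes and Spindles.** A *route* of $x$ is an upward path from $x$ to $r$. Thus $x$ has hybrid ancestry exactly when it has more than one route. The vertices common to all routes cut the union of the routes into single edges and larger pieces. We call the larger pieces the *spindles* of $x$.

A spindle has a bottom $h$, which is a hybrid, and a top $t$, both of whose child edges it contains. Each of its vertices lies on an upward path from $h$ to $t$, and only $h$ and $t$ lie on all such paths. In a level-1 network, the spindles of $x$ are the cycles whose hybrid is above $x$.

**Model and Data.** Each edge $e$ has a length $\ell_e\in(0,\infty)$, and an infinite edge is added above $r$. The two parent edges of a hybrid have positive inheritance proportions summing to 1. One lineage starts at each leaf and moves upward. Lineages choose parent edges independently according to these proportions, and each pair in the same edge coalesces at rate 1. We observe the unrooted topologies of $k$ independent gene trees. Restricting a gene tree to some species gives the same distribution as following only their lineages.

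Gene tree probabilities are polynomials in the inheritance proportions and the quantities $z_e=e^{-\ell_e}$ (see [6], Section 2.3). A property is *generic* if it holds outside a parameter set of measure zero. The *expected qCFs* are the probabilities of the three topologies on each set of four species.

**Signs and Pfaffians.** Given $x$ and $o$, put $A=S\setminus\{x,o\}$ and fix an order on $A$. The signs defined in the introduction form a skew-symmetric matrix $s=s_G$ indexed by $A$, for each gene tree $G$. Its mean $D=\mathbb E[s]$ consists of differences of expected qCFs.

For a skew-symmetric matrix $M$ and a set $Y$ of even size, write $M[Y]$ for the principal submatrix. Its *Pfaffian* is the signed sum, over perfect matchings of $Y$, of the products of the matched entries. In particular, $\operatorname{Pf}M[\emptyset]=1$ and
$$\operatorname{Pf}M[\{a,b,c,d\}]=M_{ab}M_{cd}-M_{ac}M_{bd}+M_{ad}M_{bc}.$$
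The Pfaffian squares to the determinant, changes sign when two indices are exchanged, and equals 1 when all entries above the diagonal are 1. We set
$$\psi_Y(G)=\operatorname{Pf}s_G[Y],\qquad H_x(Y)=\mathbb E[\psi_Y]-\operatorname{Pf}D[Y].$$
For $|Y|=4$, $H_x(Y)$ is the left side of (1).

## 3 Methods

Our test, the *Pfaffian scan*, solves the following problem.

- **Input:** Unrooted binary gene trees $G_1,\dots,G_k$ on $S$, a reference species $o$, and an error level $\epsilon\in(0,1)$
- **Output:** A set of species declared to have hybrid ancestry

We first prove the identity behind the test and determine when it fails.

### 3.1 The Pfaffian Identity

▶ **Lemma 1.** *Suppose that $o$ has no hybrid ancestry. Let $\pi$ be the random route taken by the lineage of $x$, and let $D^\pi=\mathbb E[s\mid\pi]$. Then $\mathbb E[\psi_Y\mid\pi]=\operatorname{Pf}D^\pi[Y]$ for every even $Y\subseteq A$.*

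**Proof.** We follow only the lineages of $Y\cup\{x,o\}$. Order the edges so that each comes after all edges below it, and run the process through them one at a time. This supplies a time axis.

First generate the lineages of $x$ and $o$, called the *anchors*. Let $\Pi$ record $\pi$ and the point where the anchors coalesce. Given $\Pi$, the other lineages move and coalesce as usual. A lineage that coalesces with an anchor is *absorbed* and follows that anchor thereafter.

The anchor lineages, from the two leaves to their coalescence point, form a segment, which we order from $x$ to $o$. Let $p_a$ be the point of this segment where $a$ is absorbed. If absorption occurs above the coalescence point, let $p_a$ be that point. Then $s(a,b)=\operatorname{sgn}(p_b-p_a)$.

Define *free walkers* in the same way, except that they cannot coalesce with one another. Their absorption points $p_a^*$ are independent given $\Pi$. We claim that
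$$\mathbb E[F(p)\mid\Pi]=\mathbb E[F(p^*)\mid\Pi]$$
for every bounded function $F$ that changes sign when two arguments are exchanged.

Give each pair of free walkers a rate-1 clock that runs while both are unabsorbed and in the current edge. Couple the two processes so that they agree until the first clock rings. If none rings, then $p=p^*$. If the first to ring belongs to $a,b$, then $p_a=p_b$, so $F(p)=0$. At that moment the free walkers $a,b$ occupy the same point. Exchanging their futures preserves the conditional law and negates $F(p^*)$, so $F(p^*)$ has conditional mean zero. This proves the claim.

Apply the claim to $F(p)=\operatorname{Pf}(\operatorname{sgn}(p_b-p_a))_{a,b\in Y}$. Each term of a Pfaffian is a product over disjoint pairs, so independence gives
$$\mathbb E[\psi_Y\mid\Pi]=\operatorname{Pf}D^\Pi[Y],\qquad D^\Pi_{ab}=\mathbb E[\operatorname{sgn}(p_b^*-p_a^*)\mid\Pi].$$
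The case $|Y|=2$ shows that $D^\Pi=\mathbb E[s\mid\Pi]$.

It remains to show that $D^\Pi$ depends only on $\pi$. Let $v$ be the vertex where $\pi$ joins the unique route of $o$. Above $v$, the anchors occupy the same edges. Exchanging the anchors there preserves the law of the walkers and reverses the part of the segment above $v$. Hence the event that both walkers are absorbed above $v$ contributes zero to $D^\Pi_{ab}$. We may therefore collapse that part of the segment to one point. If $q_a$ is the image of $p_a^*$, then its law depends only on $\pi$, and
$$D^\Pi_{ab}=D^\pi_{ab}=\mathbb E[\operatorname{sgn}(q_b-q_a)\mid\pi]. \tag{2}$$
◀

▶ **Theorem 1.** *In any network with any parameters, if neither $x$ nor $o$ has hybrid ancestry, then $H_x(Y)=0$ for every even $Y\subseteq A$.*

**Proof.** The route $\pi$ is deterministic, so this is Lemma 1. ◀

### 3.2 Witnesses

In this subsection $o$ is an outgroup, so $r$ lies in no spindle. In (2), $q_a$ is now the point of $\pi$ at which walker $a$ is absorbed, with $q_a=r$ if it reaches the root unabsorbed.

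▶ **Definition 1** (Witness). *A four-element set $Y\subseteq A$* witnesses *a spindle $R$ of $x$ if there are four vertex-disjoint upward paths from $Y$ to $V(R)\cup\{r\}$. The species $x$ is* witnessed *if some set witnesses one of its spindles.*

This condition can be checked by maximum flow. In a level-1 network, each block of a cycle can supply at most one of the paths. A cycle whose hybrid is above $x$ is therefore witnessed exactly when at least four of its blocks contain a species other than $x$ and $o$.

List the spindles $R_1,\dots,R_m$ from $x$ upward, and let $\pi_j$ be the part of $\pi$ in $R_j$. These parts are independent. Put
$$M_j=\mathbb E[D^\pi\mid\pi_1,\dots,\pi_j],\qquad \Delta_j=M_j-M_{j-1}.$$
Thus $M_0=D$ and $M_m=D^\pi$. A Pfaffian of order four is a quadratic form, and entries of distinct martingale increments are uncorrelated. Lemma 1 therefore gives
$$H_x(Y)=\sum_{j=1}^m\mathbb E\big[\operatorname{Pf}\Delta_j[Y]\big]\qquad(|Y|=4). \tag{3}$$

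▶ **Lemma 2.** *For every $Z\subseteq A$, the rank of $\Delta_j[Z]$ is at most the maximum number of vertex-disjoint upward paths from $Z$ to $V(R_j)\cup\{r\}$.*

**Proof.** Write $R=R_j$, with bottom $h$ and top $t$. Fix $\pi_1,\dots,\pi_{j-1}$, and average over the route above $t$ throughout. For $p,p'\in V(R)$, let $J(p,p')$ be the expected sign in (2) for walkers started at $p,p'$, given $\pi_j$. Let $J(p,r)=-J(r,p)$ be the probability that a walker started at $p$ is absorbed in $R$, and put $J(r,r)=0$. For a proper ancestor $v$ of $t$, define
$$\zeta(v)=1-\mathbb E[\operatorname{sgn}(q_v-q_t)],$$
where the walkers start at $v$ and $t$. This number is positive, since both walkers may reach $r$ unabsorbed.

Consider the walkers of $a$ and $b$. The event that at least one is absorbed below $h$ makes a contribution to $M_j(a,b)$ that does not depend on $\pi_j$. The same holds for the event that both avoid $R$. If they enter $R$ unabsorbed at $p,p'$, the expected sign is $J(p,p')$. Finally, suppose that $a$ enters unabsorbed at $p$, while $b$ avoids $R$ and first meets the ancestors of $t$ at $v$. The expected sign is then
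$$J(p,r)+(1-J(p,r))(1-\zeta(v))=1-\zeta(v)+J(p,r)\zeta(v).$$

Let $K(p,a)$ be the probability that $a$ first enters $R$ at $p$, unabsorbed. Let $K(r,a)$ be the expectation of $\zeta(v)$ times the indicator that $a$ avoids $R$. The cases above give
$$\Delta_j=K^{\mathsf T}(J-\mathbb E J)K. \tag{4}$$

Each $K(p,a)$, including $p=r$, is a sum over upward paths from $a$ whose first vertex in $V(R)\cup\{r\}$ is $p$. The weight of a path is a product of edge weights. An edge contributes its inheritance proportion, if it has one; a factor $z_e$ if it lies on $\pi$ below $h$; and a factor $\zeta(v)$ if it leads to a proper ancestor $v$ of $t$ from a vertex that is neither $t$ nor above $t$. Here we use that a path avoiding $R$ cannot meet $\pi$ below $h$.

By Menger's theorem, all such paths from $Z$ meet a vertex set $X$ whose size is the maximum number of disjoint paths. Splitting each path at its first vertex in $X$ factors the columns of $K$ indexed by $Z$ through $\mathbb R^X$. The rank bound follows from (4). ◀

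Next we evaluate $H_x$ on a cycle. The *place* of an upward path on a cycle is the first vertex of the cycle that it visits. If the path misses the cycle, its place is defined to be the top.

▶ **Lemma 3.** *Let a spindle $R$ of $x$ be a cycle, with bottom $h$, top $t$, and inheritance proportions $\gamma,1-\gamma$. Let $|Y|=4$. Suppose that all routes of each species in $Y$ have the same place on $R$, and that the four places are distinct.*

1. *If $h$ is not a place, then*
$$|H_x(Y)|\geq\zeta\,\gamma(1-\gamma)\prod_{i=1}^3(1-e^{-d_i}),$$
*where $d_1,d_2,d_3$ are the distances between consecutive places along the path $R-h$. Here $\zeta>0$, and $\zeta=1$ unless $t$ is a place.*
2. *If $h$ is a place, then, with the other parameters fixed, $H_x(Y)\neq0$ for all but at most one $\gamma\in(0,1)$.*

A general spindle can be reduced to a cycle without losing its witnesses.

▶ **Lemma 4.** *Mark four vertices that have degree 2 in a spindle $R$. One can select a hybrid $g$ of $R$, and keep just one parent edge at each of its other hybrids, so that the lineage from the bottom of $R$ reaches $g$ and the paths from the four marks have distinct places on the remaining cycle.*

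Both lemmas are proved in Appendix A. Lemma 3 is a calculation from (4). Lemma 4 follows by repeatedly deleting a parent edge of a highest hybrid.

▶ **Theorem 2.** *Let $o$ be an outgroup in a network of any level, and let $Y\subseteq A$ have four elements.*

1. *If $Y$ witnesses a spindle of $x$, then $H_x(Y)\neq0$ for generic parameters.*
2. *Otherwise, $H_x(Y)=0$ for all parameters.*
3. *If $x$ is not witnessed, then $H_x(Z)=0$ for every even $Z\subseteq A$ and all parameters.*

**Proof.** For part 1, let $Y$ witness $R$, and stop each of the four paths at its first vertex in $V(R)\cup\{r\}$. Mark the endpoints in $R$, and mark the top $t$ if one path ends at $r$. No path ends at $t$, because both child edges of $t$ lie in $R$. We thus have four distinct marks, each of degree 2 in $R$.

Set the inheritance proportions outside $R$ to 0 or 1 so that the lineages of $Y$ follow these paths. Set those inside $R$, except at $g$, according to Lemma 4. The resulting distribution is that of a network with a single cycle, to which Lemma 3 applies. Hence $H_x(Y)$ is not the zero polynomial, and its zero set has measure zero.

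Part 2 follows from (3), since Lemma 2 makes every $\Delta_j[Y]$ singular.

For part 3, Lemma 2 gives $\operatorname{rank}\Delta_j\leq3$, so all Pfaffians of $\Delta_j$ of order at least four vanish. In the exterior algebra on $\mathbb R^A$, put $\omega(M)=\sum_{a<b}M_{ab}\,e_a\wedge e_b$. The coefficients of $\exp\omega(M)$ are the Pfaffians $\operatorname{Pf}M[Z]$. Therefore
$$\exp\omega(M_j)=\exp\omega(M_{j-1})\wedge(1+\omega(\Delta_j)).$$
This is a martingale, so $\mathbb E[\exp\omega(D^\pi)]=\exp\omega(D)$. Lemma 1 completes the proof. ◀

For large level-1 blobs, no exceptional parameters occur.

▶ **Corollary 1.** *In a level-1 network with outgroup $o$, let $x$ lie below the hybrid of a blob with inheritance proportions $\gamma,1-\gamma$ whose non-reticulation edges have length at least $f$. If the blob has degree at least 6, then*
$$|H_x(Y)|\geq\gamma(1-\gamma)(1-e^{-f})^3$$
*for some four-element set $Y$. If it has degree 5 and the block containing $o$ contains another species, then $H_x(Y)\neq0$ for some such $Y$.*

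**Proof.** In the first case, choose species from four blocks containing neither $x$ nor $o$. In the second, choose species from the three such blocks and one from the block of $o$. Apply Lemma 3. ◀

The bound does not involve the branches below the hybrid, so the signal does not decay with the time since hybridization.

### 3.3 Pfaffian Scanning

For independent gene trees $G,G'$ and $|Y|=4$, expanding the quadratic form gives
$$\mathbb E\big[\tfrac12\operatorname{Pf}(s_G-s_{G'})[Y]\big]=H_x(Y).$$
The scan averages this quantity over pairs of genes. Its fast mode tests a single random combination of all the sets $Y$.

**Algorithm 1** Pfaffian Scan.

1. Set $k'=\lfloor k/2\rfloor$ and $\lambda=\sqrt{72\log(n^5/\epsilon)/k'}$.
2. In fast mode, draw a matrix $U\in[0,1]^{S\times4}$ with independent uniform entries. Write $U_Z$ for its rows indexed by $Z$.
3. For each $x\neq o$, let $B_i=s_{G_{2i-1}}-s_{G_{2i}}$, with signs taken relative to $x$ and $o$.
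   - In default mode, report $x$ if $\big|\frac1{2k'}\sum_i\operatorname{Pf}B_i[Y]\big|>\lambda$ for some four-element $Y\subseteq A$.
   - In fast mode, report $x$ if $\big|\frac1{2k'}\sum_i\operatorname{Pf}(U_A^{\mathsf T}B_iU_A)\big|>n^4\lambda$.

▶ **Theorem 3.** *For $k\geq2$, Algorithm 1 uses $O(n^5k)$ arithmetic operations in default mode and $O(nk)$ in fast mode. It has the following guarantees.*

1. *In either mode and on any network in which $o$ has no hybrid ancestry, the probability of reporting any species without hybrid ancestry is at most $\epsilon$.*
2. *Suppose that $o$ is an outgroup, the parameters are generic, and $\epsilon=1/k$. Then either mode reports exactly the witnessed species with probability tending to 1 as $k\to\infty$.*
3. *Suppose that the network is level-1 with outgroup $o$, its non-trivial blobs have degree at least 6, its inheritance proportions are at least $\gamma\in(0,1/2]$, and its non-reticulation edges have length at least $f$. Then default mode reports exactly the species of hybrid ancestry, with probability at least $1-\epsilon$, provided that*
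$$k\geq2+\frac{576\log(n^5/\epsilon)}{\gamma^2(1-\gamma)^2(1-e^{-f})^6}.$$

**Proof.** The variables $\frac12\operatorname{Pf}B_i[Y]$ are independent over $i$ and lie in $[-6,6]$. By Hoeffding's inequality, their average differs from $H_x(Y)$ by more than $\lambda$ with probability at most $2e^{-k'\lambda^2/72}=2\epsilon/n^5$. There are fewer than $n^5/2$ pairs $(x,Y)$, so all averages are within $\lambda$ of their means with probability at least $1-\epsilon$. The default-mode claims follow from Theorems 1 and 2 and Corollary 1. For part 2 we use $\lambda\to0$. For part 3, the bound in Corollary 1 exceeds $2\lambda$.

In fast mode, condition on $U$. The variables now lie in $[-6n^4,6n^4]$, so the same bound applies with threshold $n^4\lambda$. The minor summation formula
$$\operatorname{Pf}(U_A^{\mathsf T}MU_A)=\sum_{|Y|=4}\det(U_Y)\operatorname{Pf}M[Y]$$
shows that their mean is $\sum_Y\det(U_Y)H_x(Y)$. This is zero if every $H_x(Y)$ is zero. Otherwise it is a nonzero polynomial in $U$, and so is nonzero almost surely. Parts 1 and 2 follow.

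We turn to the running time. Each sign matrix takes $O(n^2)$ time to compute, which gives the default bound. In fast mode, these matrices are never formed. Root a gene tree at $o$. For columns $u,u'$ of $U$, let $u(v),u'(v)$ be their sums over the leaves below $v$, and let $\bar v$ be the sibling of $v$. Then
$$\sum_{a,b\in A}u_au'_b\,s(a,b)=\sum_v\Big[(u(v)-u_x)u'(\bar v)-(u'(v)-u'_x)u(\bar v)\Big],$$
where $v$ runs over the vertices on the upward path from $x$ that have a sibling. The right side is a combination of the path sums of $u(v)u'(\bar v)-u'(v)u(\bar v)$, $u(\bar v)$, and $u'(\bar v)$. Two traversals compute these for all $x$ simultaneously, in $O(n)$ operations per gene. ◀

### 3.4 Completeness of the Identities

Could another identity detect hybrid ancestry that is not witnessed? Call a network *null* if $o$ is an outgroup and $x$ has no hybrid ancestry. Let $\mathcal T$ be the set of unrooted binary trees on $S$. For $P\in\mathbb R^{\mathcal T}$, put $\Psi_Y(P)=\sum_GP(G)\psi_Y(G)$ and $D(P)=\sum_GP(G)s_G$. Define
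$$\mathcal V=\{P:\Psi_Y(P)=\operatorname{Pf}D(P)[Y]\text{ for all even }Y\subseteq A\}.$$
The equation for $Y=\emptyset$ says that $P$ has total mass 1.

▶ **Theorem 4.** *A polynomial vanishes on the gene tree distributions of all null networks if and only if it vanishes on $\mathcal V$.*

We will realize every point of $\mathcal V$ by a *formal* network, in which the $z_e$ and the inheritance proportions may be arbitrary real numbers, with partner proportions still summing to 1. Lineages then evolve by the usual polynomial rules, with signed weights. An edge with $z_e=1$ allows no coalescence, and one with $z_e=0$ merges all its lineages.

Using edges with $z_e=1$, we can join several edges into one. We can also send each lineage independently to finitely many destinations with any real weights summing to 1. To do so, use a hybrid to split off a destination whose weight is not 1, rescale the other weights, and repeat. Unused parts of a construction are deleted, and vertices with one parent and one child are suppressed.

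Fix a finite set $\Omega$ of destinations, called *ports*, including a default port $0$. Let $\delta_p$ denote the basis vectors of $\mathbb R^\Omega$, and let $W$ be the subspace of vectors with sum zero. Set
$$\mathbb A=\bigoplus_{Y\subseteq A}W^{\otimes Y}.$$
This is a commutative algebra: tensors on disjoint sets multiply by the tensor product, and tensors on overlapping sets have product zero. Filling the missing positions with $\delta_0$ identifies $\mathbb A$ with the signed measures on $\Omega^A$.

A *device* is a piece of formal network leading from the species in $A$ to the ports. It *realizes* $g=(g_Y)\in\mathbb A$ if the following holds for every $Z\subseteq A$. When only the lineages of $Z$ are present, every outcome involving a coalescence has total weight zero, and the ports reached have signed law
$$\sum_{Y\subseteq Z}g_Y\otimes\delta_0^{\otimes(Z\setminus Y)}.$$
Let $\mathbb K\subseteq\mathbb A$ be the span of the tensors that are symmetric in some pair of positions. It is an ideal.

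▶ **Lemma 5.** *For any vectors $w_a\in W^{\otimes\{a\}}$ and any $\eta\in\mathbb K$, some device realizes $\prod_{a\in A}(1+w_a)+\eta$.*

The proof is in Appendix A. Two lineages that share an edge can acquire any symmetric correlation, and chains of such interactions generate $\mathbb K$.

**Proof of Theorem 4.** Theorem 1 shows that null distributions lie in $\mathcal V$. A polynomial identity in the parameters remains true at all real values. For the converse, it therefore suffices to realize each $P\in\mathcal V$ by a formal null network.

*The backbone.* Take a path from $x$ to the root, whose other child is $o$. Attach the following along this path, in order, using $z_e=0$ everywhere.

- For each $G\in\mathcal T$, attach copies of the subtrees hanging off the $x$–$o$ path of $G$, in their order. The copy of leaf $a$ is a port $(G,a)$.
- For each pair $a<b$ in $A$, attach three consecutive pendant edges, each a port.
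- Attach one last pendant edge, which is port $0$.

Feeding lineages to these ports defines a linear map $\Phi:\mathbb A\to\mathbb R^{\mathcal T}$. Placing any device below the ports gives a formal null network.

*Matching $D(P)$.* Let $J$ be the bilinear form giving the expected sign for two ports. On the pendant ports, it is the sign of their order. If $p_1,p_2,p_3$ are the ports for $a<b$, put $u_{ab}=\delta_{p_1}-\delta_{p_2}$ and $v_{ab}=\delta_{p_2}-\delta_{p_3}$. Then $J(u_{ab},v_{ab})=1$. Both vectors are $J$-orthogonal to $\delta_0$ and to the vectors of all other pairs. Set
$$w_a=\sum_{b>a}D(P)_{ab}\,u_{ab}+\sum_{b<a}v_{ba},\qquad P_0=\Phi\Big(\prod_a(1+w_a)\Big).$$
Then $D(P_0)=D(P)$. Since $P_0$ comes from a formal null network, it lies in $\mathcal V$. Hence $\Psi_Y(P-P_0)=0$ for all even $Y$.

*Matching the rest.* By Lemma 5, it remains to show that $P-P_0\in\Phi(\mathbb K)$. This follows if every function $\varphi:\mathcal T\to\mathbb R$ that annihilates $\Phi(\mathbb K)$ is a linear combination of the $\psi_Y$.

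For a tree $T$ on $Z\cup\{x,o\}$, let $\varphi_Z(T)$ be the mean of $\varphi$ when a random coalescent tree on $A\setminus Z$ is attached to the pendant edge of $o$. This is the effect of sending $A\setminus Z$ to port $0$. For a tree $T$ on $Y\cup\{x,o\}$, define
$$\chi_Y(T)=\sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}\varphi_Z(T|_{Z\cup\{x,o\}}).$$
Inclusion–exclusion gives $\varphi(G)=\sum_{Y\subseteq A}\chi_Y(G|_{Y\cup\{x,o\}})$.

If $G$ extends $T$, then $\chi_Y(T)$ is the value of $\varphi$ on $\Phi\big(\bigotimes_{a\in Y}(\delta_{(G,a)}-\delta_0)\big)$. Exchanging two positions of this tensor exchanges two labels of $T$, and the sum of the two tensors belongs to $\mathbb K$. Thus $\chi_Y$ changes sign whenever two labels in $Y$ are exchanged.

Such a function vanishes on trees with a cherry in $Y$. The remaining trees are the caterpillars with ends $x$ and $o$, which are all relabelings of one another. These functions therefore form a one-dimensional space. For even $|Y|$, it is spanned by $\psi_Y$. For odd $Y=\{y_1<\dots<y_j\}$, it is spanned by $\sum_i(-1)^{i-1}\psi_{Y\setminus\{y_i\}}$. Indeed, this sum is the Pfaffian of $s[Y]$ bordered by a first row of ones, so it changes sign as required and equals 1 on the increasing caterpillar. Hence $\varphi$ is a linear combination of the $\psi_Y$ with $|Y|$ even. ◀

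### 3.5 Quartet Concordance Factors Do Not Suffice

▶ **Lemma 6.** *The set $\mathcal V$ is a smooth manifold. There is a polynomial map $\rho$ from the vectors of mass 1 onto $\mathcal V$ that fixes $\mathcal V$ and changes neither the qCFs nor the marginal on $S\setminus\{o\}$.*

**Proof.** For $Y=\{y_1<\dots<y_{2j}\}$, take a caterpillar that lists $x$, then $A\setminus Y$, then $y_1,\dots,y_{2j}$, then $o$. Let $Q_Y$ be the signed sum of the $2^j$ trees obtained by exchanging some of the pairs $(y_{2i-1},y_{2i})$, with a factor $-1$ for each exchange.

Any function unaffected by one of these exchanges annihilates $Q_Y$. Hence $\Psi_Z(Q_Y)=0$ unless $Z\supseteq Y$, whereas $\Psi_Y(Q_Y)=2^j$. The functionals $\Psi_Y$ are therefore linearly independent. In linear coordinates that include them, $\mathcal V$ is the graph of a polynomial map.

Suppose that $j\geq2$. A quartet either omits a member of some pair or is $y_1y_2|y_3y_4$. In both cases some exchange leaves it unchanged, so $Q_Y$ has zero qCFs. Deleting $o$ turns the last pair into a cherry, so that marginal of $Q_Y$ is also zero. To define $\rho$, visit the even sets of size at least four in order of size, adding the multiple of $Q_Y$ that enforces the equation for $Y$. This preserves $D$ and all earlier equations. ◀

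Together with Theorem 4, this shows that a polynomial in the qCFs that vanishes on all null networks vanishes on every distribution. The same holds for polynomials in the gene tree probabilities on $S\setminus\{o\}$, so the reference species cannot be dropped. For qCFs, we can also rule out inequalities when branches are short.

▶ **Theorem 5.** *For every $n$ there is $c_n>0$ with the following property. If all qCFs of a gene tree distribution are within $c_n$ of $1/3$, then some null network, with ordinary parameters, has exactly the same expected qCFs. In particular, this applies to every network topology when its branches are sufficiently short.*

**Proof.** We temporarily allow all parameters in $[0,1]$ and require $z_e=0$ on the *stem*, the edge joining the root to its child other than $o$. Call a distribution *regular* if it comes from such a null network and the derivative with respect to the parameters lying in $(0,1)$ has rank $\dim\mathcal V$.

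*Regular distributions exist and are interior.* The proof of Theorem 4 covers $\mathcal V$ by the images of countably many polynomial maps, each with $z_e=0$ on the stem. By Sard's theorem, one has full rank somewhere. It then has full rank almost everywhere, so a regular distribution exists.

At a regular distribution, choose $\dim\mathcal V$ parameters in $(0,1)$ with invertible Jacobian. The implicit function theorem solves for them in terms of the target distribution and the other parameters. We can then move all boundary parameters slightly into $(0,1)$. Thus a neighborhood of each regular distribution in $\mathcal V$ consists of distributions of ordinary null networks.

*Series composition.* Given such networks $N_1,\dots,N_j$, remove their roots and outgroups. Connect the stem of each to the next network in place of its leaf $x$, and restore the root and $o$ above the last. Send each species of $A$ to its position in $N_i$ with probability $\beta_i>0$. The result is null. Its gene tree is obtained by concatenating, along the $x$–$o$ path, independent restrictions of the gene trees of the $N_i$.

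With the other networks fixed, the new distribution is a linear function of the distribution of $N_1$. This linear map is injective. Indeed, for a nonzero signed vector, take a minimal $Y\subseteq A$ such that its marginal on $Y\cup\{x,o\}$ is nonzero. The map multiplies that marginal by $\beta_1^{|Y|}$. Hence the composition is regular whenever its first factor is regular.

*Symmetrization.* We use repeated balanced concatenation, as in the Prouhet–Thue–Morse construction. Suppose that $P$ is regular and that its marginals on fewer than $d$ species of $A$, together with $x,o$, are unchanged when $P$ is relabeled by a permutation of $A$. This is automatic for $d=1$. Compose all relabelings of $P$ in series with equal probabilities.

Consider a marginal on at most $d$ species of $A$. Assignments that use several factors involve only marginals on fewer than $d$ species, so their total contribution is symmetric. Assignments that use one factor contribute a multiple of the average of all relabelings, which is also symmetric. The hypothesis now holds for $d+1$. Iterating gives a regular distribution invariant under all permutations of $A$.

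*Making the qCFs uniform.* By symmetry, every quartet with at least three species in $A$ has uniform qCFs. The others are determined by one number $p=\mathbb P(ab|xo)$.

Build a second network by joining all species of $A$, without coalescence, into one edge with parameter $z$, which then joins the pendant edge of $x$. Its distribution is symmetric, with $\mathbb P(ab|xo)=1-2z/3$. Choose $z$ to make this $(3-p)/4$. Composing the two networks with probabilities $1/3$ and $2/3$ gives
$$\mathbb P(ab|xo)=\frac p9+\frac49\cdot\frac{3-p}{4}=\frac13.$$
We have obtained a regular distribution $P^*$ with all qCFs equal to $1/3$.

Now let $P$ have qCFs close to $1/3$. By linear algebra, some vector $P'$ of mass 1 close to $P^*$ has the same qCFs as $P$. The point $\rho(P')$ lies in $\mathcal V$ and is close to $P^*$, so it is the distribution of an ordinary null network. Finally, as the branch lengths of any fixed topology tend to zero, all lineages reach the root before coalescing with probability tending to 1. Its qCFs therefore tend to $1/3$. ◀

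The networks constructed here may have high level and special parameters, so there is no conflict with generic identifiability from qCFs [2, 4]. Consider a level-1 network with an outgroup, short branches, and $x$ below the hybrid of a blob of degree at least 6. Its expected qCFs are compatible with $x$ having no hybrid ancestry. By Corollary 1, the covariances in (1) exclude every null network.

### 3.6 Theoretical and Practical Considerations

Theorems 1, 2, and 4 together characterize the hybrid ancestry that polynomial identities can detect.

▶ **Corollary 2.** *For a binary network topology of any level with outgroup $o$, and a species $x\neq o$, the following are equivalent.*

1. *The species $x$ is witnessed.*
2. *Identity (1) fails for some four species at generic parameters.*
3. *At some parameters, the gene tree distribution violates some polynomial identity satisfied by all null networks.*

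**Proof.** Theorem 2 shows that statement 1 implies statement 2, which implies statement 3 by Theorem 1. If $x$ is not witnessed, Theorem 2 puts every distribution of the network in $\mathcal V$. Statement 3 then fails by Theorem 4. ◀

The test can be combined with a reconstruction method. One can run NetCS on half of the genes, choose four witnesses for each predicted hybrid species, and test only those sets on the other half. Errors in the tree of blobs, or failure of the level-1 assumption, may reduce power. They do not affect the false positive guarantee.

There are also limitations. An unreported species may still have hybrid ancestry; for example, a level-1 triangle is never witnessed. Our sample bound scales as $f^{-6}$ for short branches, and the logarithmic dependence on $n$ is proved only for default mode. All results assume correct gene trees drawn from one NMSC distribution. We have not evaluated the test experimentally.

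## 4 Conclusions

Given an outgroup, witnessed hybrid ancestry can be detected at generic parameters without estimating a network or a tree of blobs, and without restricting the level. The evidence is a covariance between quartets across genes, which is discarded when gene trees are summarized by qCFs. No other polynomial identity detects hybrid ancestry in a larger class of networks.

Three questions remain open. The first is whether inequalities on the full gene tree distribution can detect unwitnessed ancestry, a possibility that Theorem 4 leaves open. The second is whether the factor $f^{-6}$ is necessary for a test that is valid on all networks. The third is how gene tree estimation error affects (1).

## A Supplemental Methods

**Proof of Lemma 3.** The set $Y$ witnesses no other spindle. Only a species with place $h$ can reach a lower spindle, and at least three of the species must pass through $t$ before reaching a higher spindle or the root. Hence only $R$ contributes to (3).

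Let $J_L,J_R$ be the values of $J$ when $x$ takes the left or right side, with probabilities $\gamma$ and $1-\gamma$. Put $L=J_L-J_R$. By (4),
$$H_x(Y)=\gamma(1-\gamma)\,\mathbb E\big[\operatorname{Pf}(K^{\mathsf T}LK)[Y]\big].$$

Give each point of the cycle a coordinate $y$ equal to its distance from $t$, with a minus sign on the left side. Two walkers have expected sign zero once both have reached the same point unabsorbed. It follows that, for $y<y'$,
$$L(y,y')=\begin{cases}1-e^{-(y'-y)}&\text{if }y'\leq0\text{ or }y\geq0,\\ (1-e^{y})+(1-e^{-y'})&\text{if }y\leq0\leq y'.\end{cases}$$
Also $L(y,r)=L(y,0)$. A species $a$ that avoids $R$ therefore contributes the row for $y=0$, multiplied by $\zeta=K(r,a)>0$. A species entering at a vertex other than $h$ contributes the row for that vertex, with factor 1.

For $y_1<y_2<y_3<y_4$, put $\alpha_i=e^{-(y_{i+1}-y_i)}$ and let $F(y_1,y_2,y_3,y_4)$ be the Pfaffian of $L$ on these points. If all four are on one side, then
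$$F=(1-\alpha_1)(1-\alpha_3)-(1-\alpha_1\alpha_2)(1-\alpha_2\alpha_3)+(1-\alpha_1\alpha_2\alpha_3)(1-\alpha_2)=\prod_{i=1}^3(1-\alpha_i).$$
If $y_2\leq0\leq y_3$, then
$$F=(1-\alpha_1)(1-\alpha_3)-(e^{y_2}-e^{y_1})(e^{-y_3}-e^{-y_4})=\prod_{i=1}^3(1-\alpha_i).$$
If $y_3\leq0\leq y_4$, then
$$F=(1-\alpha_1)(1-\alpha_2)(2-e^{y_3}-e^{-y_4})\geq\prod_{i=1}^3(1-\alpha_i),$$
because $2-u-v\geq1-uv$ for $u,v\in[0,1]$. The case $y_1\leq0\leq y_2$ is symmetric. This proves part 1.

For part 2, let $y_1<y_2<y_3$ be the other three places. Let $y_L<y_1$ and $y_R>y_3$ be the coordinates of $h$ on the two sides. The row of $L$ for $h$ is $\gamma$ times the row for $y_L$ plus $1-\gamma$ times the row for $y_R$. Thus $H_x(Y)$ equals, up to a nonzero factor,
$$\gamma F(y_L,y_1,y_2,y_3)-(1-\gamma)F(y_1,y_2,y_3,y_R).$$
Both values of $F$ are positive and independent of $\gamma$, so this expression vanishes at only one value of $\gamma$. ◀

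**Proof of Lemma 4.** Let $R$ have bottom $h$ and top $t$. We use induction on its number of hybrids. Choose a hybrid $g$ with no hybrid of $R$ above it. Its two upward paths are uniquely determined, and they form a cycle $C$ up to their first meeting point. If $g=h$, then $R=C$ and we are done. Assume that $g\neq h$.

Suppose first that $C$ contains at least three marks. Keep the edges of an upward path from $h$ to $g$, and choose arbitrarily at the remaining hybrids other than $g$. A mark on $C$ is its own place, and no other mark has that place. For a mark on a side of $C$, this holds because its only child edge in $R$ lies on $C$. For a mark at the top of $C$, that top must be $t$, and every path from another mark meets $C$ before reaching $t$. Hence all four places are distinct.

Now suppose that $C$ contains at most two marks. From $g$, follow each side of $C$ up to the first vertex with two child edges in $R$. Call these two paths the *ears*. They cannot both end at $t$, since every $h$–$t$ path would then contain $g$. For an ear $E$, obtain $R-E$ by deleting its edges and interior vertices. Every remaining vertex still lies on an $h$–$t$ path.

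We use the following observation.

> (∗) If $v\notin\{h,t\}$ lies on every $h$–$t$ path of $R-E$, then $v$ is interior to the side of $C$ that does not contain $E$.

Indeed, some $h$–$t$ path of $R$ avoids $v$. It must use $E$, and hence that entire side of $C$. Replacing this side by the other gives a path in $R-E$, which must contain $v$.

*Case 1: some ear $E$ ends at $w\neq t$ and has at most one interior mark.* We claim that $R-E$ is a spindle. Otherwise, take $v$ as in (∗). Some $h$–$t$ path of $R-E$ contains $w$, so $v$ is above or below $w$. The unique upward path from $w$ misses the interior of the other side of $C$. Thus $v$ is below $w$, which forces $w$ to be the top of $C$. Every $h$–$t$ path of $R$ either uses $E$ or contains $v$, so every such path contains $w$. This is a contradiction.

If $E$ has an interior mark, move it to $w$. This vertex was unmarked and now has degree 2. Apply induction to $R-E$. The original mark and $w$ have the same place on the resulting cycle.

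*Case 2: Case 1 does not apply.* One ear $E_1$ ends below $t$ and has two interior marks, which are all the marks on $C$. The other ear $E_2$ has none, so it ends at $t$.

In $R-E_2$, the vertex $h$ has two parent edges and $t$ has one child edge. Let $t'$ be the lowest vertex above $h$ common to all its $h$–$t$ paths. This vertex has two child edges in $R-E_2$, since otherwise its child would be a lower common vertex different from $h$. In particular, $t'\neq t$. By (∗), $t'$ lies on the side of $C$ containing $E_1$, at or above the end of $E_1$.

The part $R'$ between $h$ and $t'$ is a spindle with fewer hybrids. All vertices of $R$ outside $R'$ lie on $C$ outside the interior of $E_1$, so they are unmarked. Thus $R'$ contains all four marks, each with degree 2, and induction applies. ◀

**Proof of Lemma 5.** *Products.* Given devices for $g$ and $g'$, send each species to the first device, the second device, and port $0$ with weights $1,1,-1$. Write this choice as
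$$\delta_0+(\text{first}-\delta_0)+(\text{second}-\delta_0)$$
and expand over the species. By inclusion–exclusion, a set $Y$ taking the second summand contributes $g_Y$, and a disjoint set $Y'$ taking the third contributes $g'_{Y'}$. The combined device realizes $gg'$.

In particular, if $1+\eta$ and $1+\eta'$ are realizable for tensors on the same nonempty set, so is $1+\eta+\eta'$. Sending species $a$ to the ports with weights $\delta_0+w_a$, and all others to port $0$, realizes $1+w_a$.

*Two species.* Fix $u\in W$ and $\kappa\in\mathbb R$. Send each of two lineages to three shared edges with weights $1,1,-1$. Give these edges coalescence weights $1-z_e$ equal to $\kappa,\kappa,-2\kappa$. Lineages leaving them go to the ports with laws $\delta_0+u$, $\delta_0-u$, and $\delta_0$, respectively.

A single lineage has output law $\delta_0$. With two lineages, the outcomes in which they coalesce have signed law
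$$\kappa(\delta_0+u)+\kappa(\delta_0-u)-2\kappa\delta_0=0.$$
The other outcomes have law
$$\delta_0^{\otimes2}-\kappa\big[(\delta_0+u)^{\otimes2}+(\delta_0-u)^{\otimes2}-2\delta_0^{\otimes2}\big]=\delta_0^{\otimes2}-2\kappa\,u\otimes u.$$
Taking products, we realize $1+\eta$ for every symmetric tensor $\eta$ on two species.

*More species.* Introduce auxiliary ports $1,\dots,m$, and put $v_i=\delta_i-\delta_0$. Identify a permutation $\sigma\in\mathfrak S_m$ with the tensor $v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(m)}$. Let $I_m$ consist of the elements $c\in\mathbb R[\mathfrak S_m]$ for which $1+\kappa c$ is realizable on $m$ species for every real $\kappa$. It is closed under sums and under relabeling species or ports, so it is a two-sided ideal.

We claim that $1+\tau\in I_m$ for every transposition $\tau$. The case $m=2$ was just proved. Given a device for $1+\kappa c$ with $c\in I_m$, feed its port $m$ and a new species into a two-species device for
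$$1+v_m\otimes v_{m+1}+v_{m+1}\otimes v_m,$$
using fresh ports $m,m+1$. If any of the $m+1$ species is absent, the net output sends all lineages to port $0$. If all are present, the old factor $v_m$ is replaced by $v_m\otimes v_{m+1}+v_{m+1}\otimes v_m$. Thus $(1+\sigma)c\in I_{m+1}$, where $\sigma=(m\ \ m+1)$.

Take $c=1+\tau$ with $\tau=(m-1\ \ m)$, and let $\Sigma$ be the sum of the six permutations generated by $\sigma$ and $\tau$. Then
$$\Sigma(1+\sigma)(1+\tau)=4\Sigma,\qquad (1+\tau)(1+\sigma)(1+\tau)=1+\tau+\Sigma.$$
Both elements belong to $I_{m+1}$, so $1+\tau$ does too. All transpositions are conjugate, which proves the claim.

*Conclusion.* Forward each auxiliary port $i$ to $\Omega$ with weights $\delta_0+u_i$, where $u_i\in W$ is arbitrary. This realizes $1+\eta$ whenever $\eta$ is a simple tensor plus its image under a transposition. By taking products, the same holds for every $\eta\in\mathbb K\cap W^{\otimes Y}$.

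Every element of $1+\mathbb K$ is a product of such factors, as one sees by dividing off its components in order of increasing $|Y|$. Finally, $g_0=\prod_a(1+w_a)$ is realizable and invertible, and $\mathbb K$ is an ideal. Hence every element of $g_0+\mathbb K=g_0(1+\mathbb K)$ is realizable. ◀
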